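# Universalization of Adversarial Attacks on Gaussian Data from Test Examples Alone: Matching Tower-Type Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-dependent adversarial attack picks a new perturbation for each input, whereas a universal attack must commit to one. Kamath et al. [1] proposed to build the second kind from a few outputs of the first. Their guarantee needs a halfspace condition on the classifier and a dominant principal component of the attack directions. We determine the cost of universalization without these conditions, for standard Gaussian data in $\mathbb R^d$. Take any classifier, and any bounded attack that is either stable under Gaussian noise or statistically hard to detect. For every $\sigma\in(0,1]$, a random linear combination of test examples and their attack directions gives a universal perturbation of norm at most $\sigma\sqrt d$, with a guaranteed fooling rate that depends on neither $\sigma$ nor $d$. The number of examples is a tower of exponentials of height $O(1/\sigma^2)$, and it suffices in every dimension above that number. For noise-stable attacks we prove that a tower of height $\Omega(1/\sigma^2)$ is necessary in high dimension, for every method that sees only the attacked examples. For these attacks and a small constant fooling rate, the optimal norm from $m$ examples is therefore $\Theta(\sqrt{d/\log^* m})$ when $d$ is large. Methods that discard the examples and keep only a fixed number of attack directions need norm $\Omega(\sqrt d)$.

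## 1 Introduction

The prediction of an accurate classifier $f$ can often be changed by adding a tiny vector $\mathcal A(x)$ to its input $x$ [2]. The Gradient attack, FGSM [3] and DeepFool [4] compute this vector separately for each input. Moosavi-Dezfooli et al. [5] discovered that a single vector can also fool a model on a large fraction of its inputs.

Kamath, Deshpande, Subrahmanyam and Balasubramanian [1] asked whether *any* input-dependent attack can be made universal by looking only at a few attacked test examples. Their algorithm, SVD-Universal, returns the top singular vector of the observed attack directions. Its analysis assumes that the whole halfspace beyond each adversarial example is misclassified. The bound is useful when the second moment matrix of the attack directions has top eigenvalue close to $1$, that is, when the attack is already nearly universal up to sign.

This leaves two questions. (a) Is universalization from a dimension-free number of examples possible for an arbitrary classifier, when the attack directions have no preferred axis? (b) If so, how many examples does it take? We answer both for standard Gaussian data. Here inputs have norm about $\sqrt d$, and the aim is a perturbation of norm $\sigma\sqrt d$ for arbitrarily small $\sigma$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$, and let $\log^*m$ be the least $n$ with $\operatorname{tow}(n)\ge m$.

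Our results are the following.

- We give an algorithm, Mix-Universal, that returns a random linear combination of test examples and their attack directions. The coefficients do not depend on the model or the attack. In high dimension, $\operatorname{tow}(O(1/\sigma^2))$ examples suffice to universalize every bounded attack that is noise-stable or hard to detect, at norm $\sigma\sqrt d$ (Theorem 2).

- An undetectable bounded attack keeps almost half of its fooling rate, and the factor one half is optimal. For a binary classifier with a Lipschitz score and a margin, the universalized Gradient attack hides the label: no fixed model predicts it noticeably better than a constant guess (Theorem 2).

- The tower is necessary. In high dimension, every method that sees only $m$ labelled, attacked examples needs norm $\Omega(\sqrt{d/\log^*m})$ for some classifier and some randomized noise-stable attack (Theorem 3).

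- The examples themselves are necessary. From any fixed number of attack vectors and labels, norm $\Omega(\sqrt d)$ is needed, even for the Gradient attack on a polynomial threshold function of degree five. This applies to SVD-Universal (Theorem 4).

These are worst-case results, and the sample sizes are far beyond practical use.

## 2 Related Work

The closest work is [1], whose problem we study. Its guarantee holds for any data distribution under the halfspace condition, and its sample size depends on the intrinsic dimension and spectral gap of the attack directions. We fix the distribution and drop the geometric and spectral conditions.

Other analyses also rely on structure shared across inputs. Moosavi-Dezfooli et al. [6] assume a common subspace of normals or of positively curved directions. Dohmatob et al. [8] bound the fooling rate of subspaces that are aligned with the gradients of a smooth model, and also treat uniform data on a compact decision region. Khrulkov and Oseledets [7] use singular vectors of Jacobians, and Lei et al. [9] apply principal components to smoothed losses. Fawzi et al. [10] treat arbitrary classifiers in a Gaussian model, but their perturbations depend on the input. We know of no earlier lower bound on the number of examples needed for universalization.

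Our proofs borrow several ideas. Splitting a tensor into products and a remainder with small flattenings is the method of De and Servedio [11]; see also Kane [12] and the recent regularity lemma of Jones [13]. The fourth-moment estimate for the remainder is in the style of Nualart and Peccati [14]. We need a version that tracks contractions with an arbitrary attack at the cost of boundedly many exponentials, and we prove it in the Appendix. Our noise-stability condition is modelled on randomized smoothing [15,16]. The decoder in the lower bound hashes, estimates from two consecutive moments, and subtracts, as in sparse Fourier algorithms [17]. Its exponentially separated levels recall Gowers' lower bound for graph regularity [18].

## 3 Mix-Universal: Combining Test Examples with Their Attack Directions

Throughout, $X$ and $Y$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\Phi$ is the standard normal distribution function. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\exp_c$ for the $c$-fold iterate of $x\mapsto2^x$.

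A *classifier* is a Borel map $f:\mathbb R^d\to[K]$. An *attack* $\mathcal A$ is a measurable map $\mathbb R^d\to\mathbb R^d$, which may use fresh randomness on each call. Put $X'=X+\mathcal A(X)$. The *attack direction* is $U=\mathcal A(X)/|\mathcal A(X)|$, with $U=0$ if $\mathcal A(X)=0$.

An *$m$-example universalizer* is a randomized map from $m$ independent triples $(X_l,f(X_l),\mathcal A(X_l))$ to a vector $V$. It has no other access to $f$ or $\mathcal A$. Its *fooling rate* on a fresh input is
$$\beta=\Pr\big(f(X+V)\ne f(X)\big),$$
where the probability includes the choice of $V$.

The fooling rate $\alpha=\Pr(f(X')\ne f(X))$ of the attack cannot by itself control $\beta$. If $f$ takes one label on a countable dense set and another elsewhere, then arbitrarily small attacks have $\alpha=1$, while always $\beta=0$. We exclude this in either of two ways.

- The *detectability* $\Delta$ of the attack is the total variation distance between the laws of $X'$ and $X$.
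- For $\kappa\in(0,1]$, write $x^\kappa=\sqrt{1-\kappa^2}\,x+\kappa Y$. The *advantage of the attack under noise $\kappa$* is
$$\alpha_\kappa=\Pr\big(f((X')^\kappa)\ne f(X)\big)-\Pr\big(f(X^\kappa)\ne f(X)\big).$$

"Hard to detect" will mean that $\alpha-\Delta$ is bounded away from zero. "Noise-stable" will mean that, for some $\kappa$, the attack has norm $O(\kappa)$ and $\alpha_\kappa$ is bounded away from zero.

> **Algorithm 1: Mix-Universal**
>
> **Data:** $\sigma\in(0,1]$, integers $k\ge1$ and $D\ge(4k)^k$, and test examples with their attack directions.
>
> **Result:** a vector $V$ with $|V|\le\sigma\sqrt d$.
>
> 1. Set $D_k=D$ and $D_{j-1}=\exp_c(D_j)$, where $c$ is the absolute constant of Lemma 2.
> 2. For $j=1,\dots,k$, set $m_j=D_j^{12}$, $s_j=D_j^{-7}$ and $t_j=D_j^{-3}s_j^{1-j}$.
> 3. For each $j$, take $m_j$ fresh pairs $(X_l,U_l)$. Let $\varepsilon_1=0$ and let the other $\varepsilon_l$ be fresh uniform signs. Put $V_j=\sum_{l=1}^{m_j}(s_jX_l+\varepsilon_lt_jU_l)$.
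> 4. With one more example $X_0$, put $W=\frac\sigma3X_0+V_1+\dots+V_k$.
> 5. Return $V=W$ if $|W|\le\sigma\sqrt d$, and $V=0$ otherwise.

To see why the examples help, let $p$ be a form of degree $j$. The term of $p(sX+tU)$ that is linear in $t$ equals $ts^{j-1}\langle\nabla p(X),U\rangle$. A faint copy of $X$ thus lets a long step along $U$ reproduce the effect that the attack had at $X$. Batch $j$ handles degree $j$, and $X_0$ handles all degrees above $k$.

## 4 Theoretical Analysis of Mix-Universal

We call the indices of a tensor its *legs*. Square brackets denote contraction of some legs, with the others left free. Let $\mathrm{He}_n(x)$ be the Hermite tensor of order $n$. For a square-integrable map $\varphi$, let $\varphi_n$ be its Hermite component of degree $n$, and put $\varphi_{>k}=\varphi-\sum_{n\le k}\varphi_n$. Let $P_\kappa\varphi(x)=\mathbb E\varphi(x^\kappa)$. The standard Gaussian facts (G1)–(G3) used below are stated in the Appendix.

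A *smoothed model* is a map $G(v)=\mathbb Eh(v+Y)$, where $h$ is Borel with values in the unit ball of a Euclidean space. By (G1) and (G2),
$$|\nabla^NG(v)|\le\sqrt{N!}.\tag{1}$$
Call $G$ *$(j,D)$-blind* if
$$\mathbb E\big|\nabla^NG(v)[U,\mathrm{He}_{i-1}(X)]\big|\le N!/D\qquad\text{for all }v,\ 1\le i\le j,\ i\le N\le D.$$
This condition is vacuous for $j=0$ and gets weaker as $D$ decreases. Averaging $G$ over a random translation gives another smoothed model, and preserves blindness.

We make a model blind one degree at a time. The obstacle is that $t_j$ is large, so terms of order $t_j^rs_j^n$ with $n<r(j-1)$ could swamp the useful term. The following lemma, proved in the Appendix, shows that blindness in lower degrees removes them.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $r\ge1$, $n\ge0$, $j\ge2$ and $\Lambda>r+n$ be integers with $n<r(j-1)$. Let $Q$ be a tensor with $|Q|\le1$ that has $r+n$ symmetric legs in $\mathbb R^d$ and one further leg of any dimension. If*
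$$\mathbb E|Q[U,\mathrm{He}_i(X)]|\le1/\exp_{c_0}(\Lambda)\qquad\text{for }0\le i\le\min(n,j-2),$$
*then $\mathbb E|Q[U^{\otimes r},\mathrm{He}_n(X)]|\le1/\Lambda$.*

**Lemma 2.** *There is an absolute constant $c$ such that, for $1\le j\le k$, if a smoothed model $G$ is $(j-1,\exp_c(D_j))$-blind, then $\bar G=\mathbb EG(\cdot+V_j)$ is $(j,D_j)$-blind.*

*Proof.* In this proof write $D,m,s,t$ for $D_j,m_j,s_j,t_j$, and put $\tau=ts^{j-1}=D^{-3}$. Only the case $i=j$ of blindness is new. Fix $v$ and $j\le N\le D$, and put
$$p=N-j,\qquad\Psi=\nabla^pG(v+\cdot)/N!.$$
We have $(a+b)!\le2^{a+b}a!\,b!$ and $2^pp!\le(N!)^2$. Hence (1) gives
$$|\nabla^{r+n}\Psi|\le2^{r+n}\sqrt{r!\,n!}.\tag{2}$$
Write $V_j=sX_1+V'$, where $V'$ is the sum of the $m-1$ signed terms. Define
$$\Psi'=\mathbb E\Psi(\cdot+V'),\qquad\Omega(X,U)=\tfrac12\big(\Psi'(sX+tU)-\Psi'(sX-tU)\big).$$

We first show that $\Omega$ is small. Let $Z$ be the value of $\Psi$ at a sum of $m$ independent terms $sX_l+\varepsilon_ltU_l$, now with all $m$ signs uniform. Since $|Z|\le1$, Bessel's inequality in the signs gives $\sum_l|\mathbb E_\varepsilon[\varepsilon_lZ]|^2\le1$. Also $\mathbb E[\varepsilon_lZ\mid X_l,U_l]=\Omega(X_l,U_l)$. By Jensen's inequality and symmetry,
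$$\mathbb E|\Omega|\le m^{-1/2}=D^{-6}.\tag{3}$$

Next we expand $\Omega$. Put $T_q=\nabla^{p+q}\bar G(v)/N!$. Take the Taylor series in $t$, and then the Hermite expansion of each map $x\mapsto\nabla^r\Psi'(sx)$. By (G2),
$$\Omega=\sum_{r\text{ odd}}\ \sum_{n\ge0}\frac{t^rs^n}{r!\,n!}\,T_{r+n}[U^{\otimes r},\mathrm{He}_n(X)].\tag{4}$$
By (2) and (G1), term $(r,n)$ has $L^1$ norm at most $(2t)^r(2s)^n/\sqrt{r!}$, so the series converges absolutely in $L^1$. Term $(1,j-1)$ equals $\tau\,T_j[U,\mathrm{He}_{j-1}(X)]/(j-1)!$. Put $r_0=D^{14k}$, so that $r_0\ge64t^2$. We bound the other terms in four groups, using $D\ge2^{k+1}$.

- The terms with $r=1$ and $n\ge j$ contribute at most $2^{j+2}\tau s\le D^{-6}$.
- The terms with $r\ge3$ and $n\ge r(j-1)$ contribute at most $2\sum_{r\ge3}(2^j\tau)^r\le D^{-6}$.
- For $r>r_0$ we have $(2t)^r/\sqrt{r!}\le2^{-r}$. These terms contribute at most $2^{1-r_0}\le D^{-6}$.
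- There remain at most $kr_0^2$ terms, with $r\le r_0$ and $n<r(j-1)$.

For the last group, set
$$\Lambda=\big\lceil D^6\,kr_0^2\,(1+t)^{r_0}\,(D+kr_0)!\big\rceil.$$
Since $k\le D$, we have $\exp_{c_0}(\Lambda)\le\exp_c(D)$ for an absolute constant $c$. Apply Lemma 1 to
$$Q=\nabla^{p+r+n}\bar G(v)/(p+r+n)!,$$
grouping $p$ derivative legs and the output leg of $\bar G$ into one leg. Its hypothesis holds because $\bar G$ is $(j-1,\exp_c(D))$-blind and $p+r+n\le\Lambda$. Each term in this group then has $L^1$ norm at most $(1+t)^{r_0}(D+kr_0)!/\Lambda$. So the group contributes at most $D^{-6}$.

Comparing (3) and (4), we obtain
$$\mathbb E|T_j[U,\mathrm{He}_{j-1}(X)]|\le5\,(j-1)!\,D^{-3}\le1/D.$$
Since $T_j=\nabla^N\bar G(v)/N!$, this is the required bound. ∎

It follows that averaging any model over $W$ leaves essentially a polynomial, and that the attack cannot move this polynomial.

**Theorem 1.** *Let $\mathcal A$ be any attack and let $W$ be as in Algorithm 1. Let $h$ be any Borel map from $\mathbb R^d$ to a Euclidean unit ball, and put $H=\mathbb Eh(\cdot+W)$. Then*
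$$\|H_{>k}\|_2\le(1+\sigma^2/9)^{-k/2},\qquad\mathbb E|\nabla H_n(X)[U]|\le n/D\quad(1\le n\le k).$$
*If $|\mathcal A|\le R$, then also $\mathbb E|H_n(X')-H_n(X)|\le(1+R)^n/D$ for $n\le k$.*

*Proof.* Let $h'=\mathbb Eh(\cdot+V_1+\dots+V_k)$ and $\rho=(1+\sigma^2/9)^{-1/2}$. Then $H$ is obtained by applying $P_{\sqrt{1-\rho^2}}$ to $h'(\cdot/\rho)$. The first bound follows from (G1).

Starting from $\mathbb Eh(\cdot+Y)$, apply Lemma 2 for $j=1,\dots,k$, and then average over $X_0$. This shows that $G=\mathbb EH(\cdot+Y)$ is $(k,D)$-blind. By (G2), $H_n(x)=\nabla^nG(0)[\mathrm{He}_n(x)]/n!$. Thus, for $1\le r\le n\le k$,
$$\mathbb E|\nabla^rH_n(X)[U]|=\frac{\mathbb E|\nabla^nG(0)[U,\mathrm{He}_{n-r}(X)]|}{(n-r)!}\le\frac{n!}{(n-r)!\,D}.$$
The case $r=1$ is the second bound. Taylor's formula for the polynomial $H_n$ bounds the third quantity by $\sum_{r\ge1}\binom nrR^r/D$. ∎

If $W$ rarely fooled $f$, then $f$ would be close to its average over $W$, and the attack could not succeed. This gives our main upper bound.

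**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $R\ge1$, $\delta\in(0,\frac12)$ and $\sigma\in(0,1]$, and let*
$$d\ge m\ge\operatorname{tow}\Big(\Big\lceil C\,\frac{R^2+\log(1/\delta)}{\sigma^2}\Big\rceil\Big).$$
*With $k$ and $D$ depending only on $(R,\delta,\sigma)$, Mix-Universal uses at most $m$ examples and returns $V$ with $|V|\le\sigma\sqrt d$. For every classifier $f$ and every attack $\mathcal A$, its fooling rate $\beta$ satisfies the following.*

*(a) If $|\mathcal A|\le R\kappa$ and $\alpha_\kappa\ge0$ for some $\kappa\in(0,1]$, then*
$$\beta\ge\Phi\big(\Phi^{-1}(\alpha_\kappa/2)-R\big)-\delta.$$

*(b) If $|\mathcal A|\le R$, then $\beta\ge\frac12(\alpha-\Delta)-\delta$.*

*(c) Let $f=\operatorname{sign}g$ take values in $\{\pm1\}$, where $g$ is $R$-Lipschitz. Suppose that $\mathcal A(x)$ is a nonzero multiple of $\nabla g(x)$ wherever this gradient exists and is nonzero. Then every fixed classifier $h:\mathbb R^d\to\{\pm1\}$, including $f$, satisfies*
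$$\Pr\big(h(X+V)\ne f(X)\big)\ge\min_{y=\pm1}\Pr(f(X)=y)-\Pr(|g(X)|<1)-\delta.$$

*Proof.* Choose $k=O((R^2+\log(1/\delta))/\sigma^2)$ with $k\ge9/\sigma^2$ and
$$2e^{R^2/2}(1+\sigma^2/9)^{-k/2}\le\delta/4.$$
Put $D=\lceil(4k(1+R))^k\cdot4k/\delta\rceil$. Then $\log^*D_1=O(k)$. For large $C$ we therefore have
$$1+\sum_jm_j\le m,\qquad\sum_jm_jt_j\le\tfrac13\sigma\sqrt d,\qquad2/d\le\delta/4.$$
The examples contribute to $W$ a Gaussian vector with coordinate variance at most $\sigma^2/9+k/D^2\le2\sigma^2/9$. By Chebyshev's inequality, its norm exceeds $\frac23\sigma\sqrt d$ with probability at most $2/d$. Hence $\Pr(V\ne W)\le\delta/4$. It suffices to prove the three bounds for $W$, with $3\delta/4$ in place of $\delta$.

For (a) and (b), let $h(x)\in\mathbb R^K$ be the basis vector indexed by $f(x)$, and let $H$ be as in Theorem 1. Put
$$q(x)=\Pr(f(x+W)\ne f(x)),\qquad\beta_0=\mathbb Eq(X).$$
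Every coordinate of $H(x)-h(x)$ is at most $q(x)$ in absolute value. By Theorem 1,
$$\sum_{n\le k}\mathbb E|H_n(X')-H_n(X)|\le\delta/4,\qquad2e^{R^2/2}\|H_{>k}\|_2\le\delta/4.\tag{5}$$

(a) The advantage $\alpha_\kappa$ is the mean of coordinate $f(X)$ of $P_\kappa h(X)-P_\kappa h(X')$. So
$$\alpha_\kappa\le\mathbb EP_\kappa q(X)+\mathbb EP_\kappa q(X')+\mathbb E|P_\kappa H(X')-P_\kappa H(X)|.$$
The first term is $\beta_0$. Let $\psi(p)=\Phi(\Phi^{-1}(p)+R)$, which is concave and at least $p$. By (G3) and Jensen's inequality, the second term is at most $\psi(\beta_0)$. In the third term, $P_\kappa$ multiplies each $H_n$ by a number in $[0,1]$, and by (G3) the tail $H_{>k}$ contributes at most $2e^{R^2/2}\|H_{>k}\|_2$. Thus (5) gives $\alpha_\kappa\le2\psi(\beta_0)+\delta/2$. The claim follows because $\psi^{-1}$ is increasing and $1$-Lipschitz on $[0,\frac12]$.

(b) Let $\tilde q=\min(1,q+|H_{>k}|)$. Looking again at coordinate $f(X)$, we have pointwise
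$$\mathbf 1\{f(X')\ne f(X)\}\le\tilde q(X)+\tilde q(X')+\sum_{n\le k}|H_n(X')-H_n(X)|.$$
Now $\mathbb E\tilde q(X)\le\beta_0+\delta/4$ and $\mathbb E\tilde q(X')\le\mathbb E\tilde q(X)+\Delta$. Hence $\alpha\le2\beta_0+\Delta+3\delta/4$.

(c) Apply Theorem 1 to the given $h$. Let $\varphi$ be $g$ clipped to $[-1,1]$ and let $\zeta=\Pr(|g(X)|<1)$, so that $\mathbb E|\varphi-f|\le\zeta$. Almost surely $\nabla\varphi(X)$ is a multiple of $U$ of norm at most $R$. By (G2), for $1\le n\le k$,
$$|\mathbb E[H_n\varphi]|=\tfrac1n|\mathbb E\langle\nabla H_n,\nabla\varphi\rangle|\le R/D.$$
Consequently
$$1-2\Pr(h(X+W)\ne f(X))=\mathbb E[Hf]\le\zeta+|\mathbb E\varphi|+\frac{kR}D+\|H_{>k}\|_2\le|\mathbb Ef|+2\zeta+\frac\delta2.$$
Since $(1-|\mathbb Ef|)/2=\min_y\Pr(f(X)=y)$, the claim follows. ∎

## 5 Lower Bounds

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $m\ge1$, $\delta\in(0,\frac12)$ and $d\ge d_0(m,\delta)$. Consider any $m$-example universalizer whose output satisfies $|V|\le\sigma\sqrt d$, where*
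$$\sigma=\frac{\delta}{C\sqrt{\log^*m+\log(1/\delta)}}.$$
*There are a binary classifier, a noise level $\kappa$ and a randomized attack with $|\mathcal A|\le300\kappa$ and $\alpha_\kappa\ge\frac12$, for which its fooling rate is at most $\delta$.*

The attack will carry a random tag that the universalizer cannot read. The classifier can read it, and uses it to measure the contribution of each test example to $V$ and subtract that contribution.

*Proof.* Let $L=\log^*m+\lceil C_1\log(1/\delta)\rceil$ for a large absolute constant $C_1$, and let $k=8L+1$. Put $M_{L+1}=2^L$ and, for $b=L,\dots,1$,
$$M_b=2^{M_{b+1}},\qquad N_b=M_b^{20},\qquad\eta_b=M_{b+1}^2.$$
Put $\theta_b=M_{b+1}^{-4}$ for $b<L$, and $\theta_L=\frac14$. Note that $M_1\ge m$ and that $N_{b+1}$ divides $N_b$ for $b<L$.

**Step 1: a decoder.** Let $I$ consist of a *top index* $*$ and the triples $(b,a,e)$, with *level* $b\in[L]$, *class* $a\in\mathbb Z/N_b$ and $e\in\{0,1\}$. Their *exponents* are $n_*=8L$ and $n_{(b,a,e)}=4b+e$. A *tag* is an element $w\in\mathbb Z/N_1$. Let $I(w)$ consist of $*$ and all triples $(b,w\bmod N_b,e)$. The *signal* of an *atom* $(t,s,w)$ is the array in $\mathbb R^I$ with entry $ts^{n_i}$ at each $i\in I(w)$, and zero elsewhere.

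The decoder modifies an array $z\in\mathbb R^I$ in stages $b=1,\dots,L$. In stage $b$, for each class $a$, it looks for real numbers $\hat\tau,\hat s$ with
$$|\hat s|\le\theta_b,\qquad|\hat\tau-z_{b,a,0}|\le\eta_b,\qquad|\hat\tau\hat s-z_{b,a,1}|\le\eta_b.$$
If such a pair exists, it takes one with least $|\hat s|$, breaking ties lexicographically. It then subtracts $\hat\tau\hat s^{\,n_i-4b}$ from $z_i$, for $i=*$ and for all $i=(b',a\bmod N_{b'},e)$ with $b'>b$. The output $\operatorname{Dec}(z)$ is the final top entry. If initially $|z_{b,a,e}|\le\eta_b$ for all triples, then every $\hat s$ is zero and $\operatorname{Dec}(z)=z_*$.

*Claim.* Suppose that $z$ is the sum of an array $\nu$ and the signals of atoms $(t_l,s_l,w_l)$, where

1. $\sum_ls_l^2\le1/16$;
2. the tags are distinct, and for each $b<L$ the atoms with $|s_l|>\theta_b$ have distinct tags modulo $N_{b+1}$;
3. $|\nu_{b,a,e}|\le\eta_b/2$ for all triples.

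Then $|\operatorname{Dec}(z)-\nu_*|\le2^{-L}$, however large the $t_l$ are.

To prove this, call all atoms *active* at the start. We maintain that before stage $b$, the active atoms have distinct tags modulo $N_b$. We also maintain that, at the top index and at levels $\ge b$, the current array equals $\nu$, plus the active signals, plus an error of at most $2^{-L-1}$ per entry.

Fix a class in stage $b$ and write $\eta=\eta_b$, $\theta=\theta_b$. Let $(t,s,w)$ be its active atom and put $\tau=ts^{4b}$. If there is none, put $\tau=s=0$. The two entries of the class are within $\eta$ of $\tau$ and $\tau s$. So $(\tau,s)$ is itself an admissible pair if $|s|\le\theta$.

If no pair is found, then $|s|>\theta$ and the atom stays active. If a pair is found, then $|\hat s|\le|s|$, and both $|\tau-\hat\tau|$ and $|\tau s-\hat\tau\hat s|$ are at most $2\eta$. As $|s|\le\frac14$, both $|\tau(s-\hat s)|$ and $|\hat\tau(s-\hat s)|$ are then at most $3\eta$. It follows that
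$$|\tau s^n-\hat\tau\hat s^n|\le3\eta n|s|^{n-1}+2\eta|s|^n\le4\eta n|s|^{n-1}.\tag{6}$$
Only exponents $n=n_i-4b\ge4$ occur in the subtraction. For $b<L$ there are two cases.

- If $|s|\le2\theta$, declare the atom inactive. By (6), this creates an error of at most $32\eta\theta s^2$.
- If $|s|>2\theta$, keep it active. Here $|s-\hat s|\ge|s|/2$, so $|\hat\tau|\le6\eta/|s|$. The subtraction creates an error $|\hat\tau\hat s^n|\le6\eta\theta s^2$.

Summing over classes, stage $b$ adds at most $2\eta_b\theta_b=2M_{b+1}^{-2}$ to the error in any entry. These amounts sum to less than $2^{-L-1}$. All atoms that stay active have $|s|>\theta_b$, so condition 2 maintains the invariant.

In stage $L$ a pair is always found. By (6) with $n=4L$, the remaining atoms are removed from the top entry with total error at most $64L\cdot4^{-3L}\le2^{-L-1}$. This proves the claim.

**Step 2: a random classifier and attack.** Write $\bar x=x/|x|$. For $i\in I$, let $J_i$ be independent tensors with independent standard Gaussian entries, and put
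$$F_i(x)=\langle J_i,\bar x^{\otimes(n_i+1)}\rangle.$$
This Gaussian field has covariance $\langle\bar x,\bar y\rangle^{n_i+1}$. Let $c_*=1$, and let $c_i=1/k$ for $i\ne*$. Define
$$f(x)=\operatorname{sign}\operatorname{Dec}\big((F_i(x)/c_i)_{i\in I}\big),$$
with $\operatorname{sign}0=1$ and $f(0)=1$. For a tag $w$, put
$$\xi(x,w)=\frac{|x|}{\omega}\sum_{i\in I(w)}\frac{c_i\nabla F_i(x)}{n_i+1},\qquad\omega^2=\sum_{i\in I(w)}\frac{c_i^2}{n_i+1}\in\Big[\frac1k,\frac2k\Big].$$
The number $\omega$ does not depend on $w$. For fixed $x$ and $w$, the vector $\xi(x,w)$ is standard Gaussian in $x^\perp$ and independent of $(F_i(x))_i$.

The attack draws a uniform tag $w$ and returns
$$\mathcal A(x)=-20\,\omega f(x)\,\xi(x,w)/|\xi(x,w)|.$$
Set $\kappa=1/(10\sqrt k)$, so that $|\mathcal A|\le300\kappa$.

We will use one estimate repeatedly. Among $2N_b$ centered Gaussians of variance at most $1$, the largest absolute value has mean $O(\sqrt{M_{b+1}})$. Suppose that the maxima of a random array $(Y_i)$ obey this bound at every level $b$. Then Markov's inequality gives
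$$\Pr\big(k|Y_{b,a,e}|>\eta_b/8\text{ for some triple}\big)\le\sum_bO\big(kM_{b+1}^{-3/2}\big)\le2^{-L}.\tag{7}$$
In particular, for fixed $x\neq 0$, we have $f(x)=\operatorname{sign}F_*(x)$ except with probability $2^{-L}$. So each label has probability at least $1/3$.

**Step 3: conditioning on the examples.** Keep $m$ and $L$ fixed and let $d\to\infty$. Random $o(1)$ terms tend to zero in probability, and all $o(1)$ terms are uniform over universalizers. Within this step, implied constants may depend on $m$ and $L$.

Condition on the examples $X_l$, their tags $w_l$, the fresh input $X$ and the coins of the universalizer. With probability $1-o(1)$, all inner products between different vectors among $\bar X,\bar X_1,\dots,\bar X_m$ are at most $d^{-2/5}$ in absolute value. Assume this. Put $\xi_l=\xi(X_l,w_l)$ and
$$\mathcal O_l=\big((F_i(X_l))_{i\in I},\ \xi_l\big)\in\mathbb R^I\times X_l^\perp.$$
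The vector $\mathcal O=(\mathcal O_l)_l$ determines the observed labels and attack vectors, and hence $V$.

Each $\mathcal O_l$ is standard Gaussian. Their cross-covariances come from differentiating $\langle\bar x,\bar y\rangle^{n_i+1}$ on the sphere at most once in each variable. Since $n_i+1\ge5$, the covariance $\Sigma$ of $\mathcal O$ satisfies
$$\|\Sigma-\mathrm{Id}\|_{\rm op}=O(d^{-6/5}),\qquad|\Sigma-\mathrm{Id}|=O(d^{-7/10}).$$
This has two consequences.

First, by the Gaussian relative entropy formula and Pinsker's inequality, $\mathcal O$ is within $o(1)$ in total variation of a standard Gaussian vector. We call the experiment in which $\mathcal O$ is exactly standard the *ideal experiment*.

Second, consider the conditional mean $\langle\operatorname{Cov}(F_i(y),\mathcal O),\Sigma^{-1}\mathcal O\rangle$. The covariance vector has norm $O(1)$, and $|\mathcal O|=O(\sqrt d)$ with probability $1-o(1)$. So replacing $\Sigma^{-1}$ by the identity changes the mean by $o(1)$, uniformly in $y$. With $s_l=\langle\bar X_l,\bar y\rangle$ and $t_l=\langle\xi_l,\bar y\rangle/\omega$, we obtain
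$$F_i(y)=c_i\sum_{l:\,i\in I(w_l)}t_ls_l^{n_i}+\sum_lF_i(X_l)s_l^{n_i+1}+Z_i(y)+o(1).\tag{8}$$
Given also $\mathcal O$, the residual $Z_i$ is a centered Gaussian field whose covariance is dominated by that of $F_i$. At $y=X$ we have $|s_l|\le d^{-2/5}$ and $t_l=O(\sqrt d)$. Hence $F_*(X)=Z_*(X)+o(1)$, and $Z_*(X)$ has conditional variance $1-o(1)$.

**Step 4: the attack succeeds.** Put $\rho=\sqrt{1-\kappa^2}$, so that $\rho^k\ge\sqrt{0.99}$. Apply (8) with a single example $X_1$ and $y=(X_1+\mathcal A(X_1))^\kappa$. Then
$$s_1=\rho+o(1),\qquad t_1=-20\rho f(X_1)+(\kappa/\omega)\langle\bar\xi_1,Y\rangle+o(1),$$
where $\kappa/\omega\le0.1$. By (7), the decoder subtracts nothing at $y$, except with probability $O(2^{-L})+o(1)$.

Up to $o(1)$, the value $F_*(y)$ equals $-20\rho^kf(X_1)$ plus a term of $L^2$ norm at most $2.1$. By Chebyshev's inequality, its sign is $-f(X_1)$ with probability at least $0.98-o(1)$.

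Without the attack, $F_*(X_1)$ and $F_*(X_1^\kappa)$ have different signs with probability $\pi^{-1}\arccos(\rho^k)+o(1)\le0.04+o(1)$. Averaging over the tensors $J_i$, we conclude that $\mathbb E\alpha_\kappa\ge0.9$ for large $C_1$ and $d$.

**Step 5: the universal perturbation fails.** Let $y=X+V$. With probability $1-o(1)$ we have $|\bar y-\bar X|\le2|V|/|X|\le3\sigma$. The vectors $\bar X_l$ are almost orthonormal and almost orthogonal to $\bar X$. So $\sum_ls_l^2\le1/16$ when $C$ is large. We work on this event, which gives condition 1 of the claim.

By (8), the input to the decoder at $y$ is the sum of the signals of the atoms $(t_l,s_l,w_l)$ and the array
$$\nu_i=c_i^{-1}\Big(\sum_lF_i(X_l)s_l^{n_i+1}+Z_i(y)\Big)+o(1).$$

In the ideal experiment, the tags are independent of the $s_l$. For $b<L$, at most $\theta_b^{-2}=M_{b+1}^8$ atoms have $|s_l|>\theta_b$. So condition 2 fails with probability at most
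$$m^2/N_1+\sum_{b<L}M_{b+1}^{-4}\le2^{-L}.$$

Still in the ideal experiment, condition on $X$, the coins and all triples $(X_l,\xi_l,f(X_l))$. This fixes the $s_l$. The array $(F_i(X_l))_i$ is now a standard Gaussian array conditioned only on the label $f(X_l)$, so its density relative to the standard Gaussian law is at most $3$. Therefore (7) applies to the array $\sum_lF_i(X_l)s_l^{n_i+1}$. The top entry of this array has mean absolute value at most $3\cdot4^{-k}$, so it is at most $2^{-L}$ in absolute value except with probability $2^{-L}$.

These estimates pass to the true experiment at a cost $o(1)$. There, (7) also applies to $(Z_i(y))_i$, because $y$ is fixed by the conditioning in Step 3. This gives condition 3. By the claim, except with probability $O(2^{-L})+o(1)$,
$$f(y)=\operatorname{sign}\big(Z_*(y)+O(2^{-L})\big),\qquad f(X)=\operatorname{sign}\big(Z_*(X)+O(2^{-L})\big).$$

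The increment $Z_*(y)-Z_*(X)$ has conditional variance at most
$$2(1-\langle\bar y,\bar X\rangle^k)\le k|\bar y-\bar X|^2\le9k\sigma^2\le1/9.$$
Write it as $aZ_*(X)+Z'$, where $|a|\le\frac12$ and $Z'$ is conditionally independent of $Z_*(X)$ with variance at most $9k\sigma^2$. A change of label requires $|Z_*(X)|\le2|Z'|+O(2^{-L})$. Since $Z_*(X)$ has bounded conditional density,
$$\mathbb E\beta=O(\sigma\sqrt k+2^{-L})+o(1).\tag{9}$$
The implied constant is absolute. So $\mathbb E\beta\le\delta/2$ when $C_1$, then $C$, then $d$ are taken large.

By Markov's inequality over the tensors, $\Pr(\beta>\delta)\le\frac12$ and $\Pr(\alpha_\kappa<\frac12)\le\frac15$. Some choice of tensors avoids both events. ∎

Theorems 2(a) and 3 together give the optimal rate.

**Corollary 1.** *Fix $R\ge300$ and a target $0<\beta_*<\Phi(\Phi^{-1}(1/4)-R)$. Consider all classifiers, and all attacks with $|\mathcal A|\le R\kappa$ and $\alpha_\kappa\ge\frac12$ for some $\kappa$. For large $m$, and $d$ large in terms of $m$, the least norm at which an $m$-example universalizer can guarantee fooling rate $\beta_*$ is $\Theta(\sqrt{d/\log^*m})$. The implied constants depend only on $R$ and $\beta_*$.*

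Without the examples $X_l$, no fixed sample size gives such a gain.

**Theorem 4.** *There are absolute constants $C$ and $\kappa$ such that the following holds for all $m\ge1$, $\delta\in(0,\frac12)$ and $d\ge d_0(m,\delta)$. Consider any universalizer that sees only the $m$ pairs $(f(X_l),\mathcal A(X_l))$ and satisfies $|V|\le\delta\sqrt d/C$. There is a form $p$ of degree five for which its fooling rate is at most $\delta$, where $f=\operatorname{sign}p$ and $\mathcal A$ is a Gradient attack on the score $p(x/|x|)$ with $|\mathcal A|\le300\kappa$ and $\alpha_\kappa\ge\frac12$.*

*Proof.* Use the construction above with $I=\{*\}$, $k=5$, $n_*=4$ and no decoder. Steps 3 and 4 hold as before, without the error terms $2^{-L}$.

In the ideal experiment, condition on all the $\xi_l$, the labels, $X$ and the coins. This fixes $y=X+V$, while $\bar X_l$ is uniform on the unit sphere of $\xi_l^\perp$. Hence $\mathbb Es_l^2\le1/(d-1)$. In both experiments, then, all $|s_l|\le d^{-2/5}$ with probability $1-o(1)$.

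Now (8) gives $F_*(y)=Z_*(y)+o(1)$. The argument for (9) yields $\mathbb E\beta=O(\delta/C)+o(1)$, and we fix the tensor as before. ∎

## 6 Discussion

**Attacks that are stable at a fixed noise level.** Suppose $\kappa$ is known in Theorem 2(a). The tail $P_\kappa H_{>k}$ can then be bounded using $\kappa$ instead of $\sigma$. Write $P_\kappa=P_{\kappa'}P_{\kappa'}$, where $\kappa'\ge\kappa/\sqrt2$. By (G1) and (G3), the tail contributes at most $2e^{R^2}(1-\kappa^2)^{k/4}$. So the proof works with $k=O((R^2+\log(1/\delta))/\kappa^2)$, once $D$ is also at least $3\sqrt k/\sigma$. The tower then has height $O(k)+\log^*(1/\sigma)$.

In the other direction, (9) holds for every large $L\ge\log^*m$, with $\kappa$ of order $L^{-1/2}$. For small $\kappa$ there is thus a threshold at $\log^*m\asymp\kappa^{-2}$. Below it, norm $\Omega(\kappa\sqrt d)$ may be needed. Above it, the relative norm can be driven to zero.

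**Sharpness of the fooling rates.** Let $f(x)=\operatorname{sign}x_1$, and let the attack negate $x_1$ whenever $|x_1|\le R/2$. Then $\Delta=0$, and $\alpha\to1$ as $R\to\infty$. No fixed shift fools more than half of the inputs. So the factor $\frac12$ in Theorem 2(b) cannot be raised. The same classifier shows that the leading term of Theorem 2(c) is optimal for balanced classes.

**Scope.** An affine change of variables extends the results to every nondegenerate Gaussian distribution, with lengths measured in the Mahalanobis norm. We prove nothing for other distributions. The tower lower bound uses a specially designed attack and allows no further queries to the model. It remains open whether the Gradient attack needs a tower, and whether queries at chosen inputs remove the tower in general.

## 7 Conclusion

On Gaussian data, a bounded attack that is noise-stable or hard to detect can be universalized from a number of test examples that does not grow with the dimension. No condition on the classifier or on the spectrum of the attack is required, but the examples must be used together with their attack directions. For noise-stable attacks in high dimension, the worst-case number of examples at relative norm $\sigma$ is a tower of height $\Theta(1/\sigma^2)$.

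## 8 Appendix

**Gaussian facts.** The symmetric tensors $\mathrm{He}_n$ are defined by
$$e^{\langle x,\xi\rangle-|\xi|^2/2}=\sum_n\mathrm{He}_n(x)[\xi^{\otimes n}]/n!.$$
Facts (G1) and (G2) are standard [19].

(G1) Every tensor $T$ satisfies $\mathbb E|T[\mathrm{He}_n(X)]|^2\le n!\,|T|^2$. For square-integrable $\varphi$, put $a_n=\mathbb E[\mathrm{He}_n(X)\otimes\varphi(X)]$. Then
$$\varphi_n=a_n[\mathrm{He}_n]/n!,\qquad\|\varphi\|_2^2=\sum_n|a_n|^2/n!,\qquad P_\kappa\varphi_n=(1-\kappa^2)^{n/2}\varphi_n.$$

(G2) For bounded $\varphi$ and $s>0$,
$$\mathbb E[\mathrm{He}_n(Y)\otimes\varphi(v+sY)]=s^n\nabla_v^n\,\mathbb E\varphi(v+sY).$$
For real Lipschitz $\varphi$ and real square-integrable $H$, we have $\mathbb E\langle\nabla H_n,\nabla\varphi\rangle=n\,\mathbb E[H_n\varphi]$.

(G3) Let $|a|\le R\kappa$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$|P_\kappa\varphi(x+a)|\le e^{R^2/2}\big(P_\kappa(|\varphi|^2)(x)\big)^{1/2}.$$
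If $0\le\varphi\le1$, the Neyman–Pearson lemma gives [15,16]
$$P_\kappa\varphi(x+a)\le\Phi\big(\Phi^{-1}(P_\kappa\varphi(x))+R\big).$$

**Proof of Lemma 1.** We first prove a version with independent Gaussian vectors in place of $\mathrm{He}_n(X)$.

*Setting.* Take a finite set of legs, consisting of *attack legs*, *Gaussian legs* and one *neutral leg*. Each leg $l$ carries a random vector $y_l$. Those on Gaussian legs are independent standard Gaussians. The others have norm at most $1$ and may depend arbitrarily on all the rest.

For a deterministic tensor $T$ and a set $S$ of its legs, let $T[y_S]$ be its contraction with the $y_l$, $l\in S$. Contracting the Gaussian legs first shows that
$$\mathbb E|T[y_S]|^2\le|T|^2.$$
Let $\|T\|_S$ be the operator norm of the flattening of $T$ with rows indexed by $S$ and columns by its other legs.

A set with $r'$ attack legs and $n'$ Gaussian legs is *deficient* if $n'<r'(j-1)$. It is *basic* if, in addition, $r'=1$ and it omits the neutral leg. Put $\|Z\|_0=\mathbb E\min(1,|Z|)$. Let $\mu(T)$ be the maximum of $\|T[y_S]\|_0$ over basic sets $S$ of legs of $T$, or zero if there are none.

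For real random variables $Z,Z'$ with $\mathbb E|Z'|\le1$, splitting according to whether $|Z'|>\|Z\|_0^{-1/2}$ gives
$$\|ZZ'\|_0\le2\|Z\|_0^{1/2}.\tag{10}$$
Thus $\mu$ has the following properties.

- It is subadditive, and $\mu(aT)\le\max(1,|a|)\,\mu(T)$.
- It does not increase when some legs are contracted with a fixed unit tensor.
- If $A,B$ have disjoint legs and $|A|,|B|\le1$, then $\mu(A\otimes B)\le2\max(\mu(A),\mu(B))^{1/2}$.

The last property follows from (10), since a basic set splits between $A$ and $B$ into a basic set and a set of Gaussian legs.

*Claim.* There are exponents $e_\ell=2^{O(2^\ell)}$ with the following property. Suppose the leg set $S$ of $T$ is deficient, $|S|\le\ell$ and $|T|\le1$. Then, for $0<\eta\le\frac12$,
$$\mu(T)\le\eta^{e_\ell}\quad\Longrightarrow\quad\|T[y_S]\|_0\le\eta.$$

We use induction on $\ell$. If $S$ has just one attack leg, then $\|T[y_S]\|_0\le\mu(T)$ and we are done. So assume it has at least two.

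*Decomposition.* List the nonempty proper subsets $S_1,\dots,S_M$ of $S$ in order of nondecreasing size. Set $\lambda_M=4^{-\ell}\eta^2$ and $\lambda_{i-1}=\lambda_i^3/2$. Start with $T_0=T$. Obtain $T_i$ from $T_{i-1}$ by deleting the terms with singular value above $\lambda_i$ from the singular value decomposition of its $S_i$-flattening.

Then $|T_i|\le1$, and at most $\lambda_i^{-2}$ terms are deleted at step $i$. Each has the form $A\otimes B$, where $A$ is a unit tensor on $S_i$ and
$$B=T_{i-1}[A],\qquad\lambda_i<|B|\le1,\qquad A=T_{i-1}[B]/|B|^2.$$
Hence $\mu(A),\mu(B)\le\mu(T_{i-1})/\lambda_i$, and so $\mu(T_i)\le3\lambda_1^{-3}\mu(T_{i-1})^{1/2}$. By induction, $\mu(T_i)\le9\lambda_1^{-6}\mu(T)^{2^{-i}}$. All deleted factors therefore satisfy
$$\mu(A),\mu(B)\le9\lambda_1^{-7}\mu(T)^{2^{-M}}.\tag{11}$$

We next check, by induction on $i$, that $\|T_i\|_{S_l}\le\lambda_i$ for all $l\le i$. This is clear for $l=i$, so let $l<i$.

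If $S_l\subset S_i$, the norm does not increase, because $T_i$ arises from $T_{i-1}$ by an orthogonal projection on the legs outside $S_i$. Otherwise $S_l\setminus S_i$ is one of $S_1,\dots,S_{i-1}$, and each deleted term satisfies
$$\|A\otimes B\|_{S_l}\le\|B\|_{S_l\setminus S_i}\le\|T_{i-1}\|_{S_l\setminus S_i}\le\lambda_{i-1}.$$
Thus $\|T_i\|_{S_l}\le\lambda_{i-1}(1+\lambda_i^{-2})\le\lambda_i$. In particular, all proper flattenings of $T_M$ have norm at most $\lambda_M$.

*The remainder.* Contract the Gaussian legs of $T_M$. View the result as a matrix $\Gamma$, with rows indexed by one attack leg and columns by the other remaining legs. Then $|T_M[y_S]|\le\|\Gamma\|_{\rm op}$.

Wick's formula writes $\mathbb E\operatorname{tr}((\Gamma\Gamma^T)^2)$ as a sum of at most $3^\ell$ contractions of four copies of $T_M$. In each contraction, every leg pairs up the four copies in one of three ways. Let $S'$ be the set of legs that use the same pairing as the column legs. It is nonempty and omits the row leg.

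Let $P$ be the contraction of two copies of $T_M$ along $S'$. The term in question is the inner product of $P$ with a copy of $P$ whose legs are permuted. It is therefore at most $|P|^2\le\|T_M\|_{S'}^2|T_M|^2\le\lambda_M^2$. Hence
$$\mathbb E|T_M[y_S]|\le(3^\ell\lambda_M^2)^{1/4}\le\eta/2.$$

*The products.* There are at most $M\lambda_1^{-2}$ deleted products. In each, one of the two factors has a deficient leg set, of size less than $\ell$. Put $\eta'=(\eta\lambda_1^2/4M)^2$. Suppose that the right side of (11) is at most $(\eta')^{e_{\ell-1}}$. Then the induction hypothesis and (10) give $\|(A\otimes B)[y_S]\|_0\le2\sqrt{\eta'}$ for each product. These bounds sum to at most $\eta/2$.

Since $M<2^\ell$ and $\lambda_1\ge\eta^{(2\ell+2)4^M}$, the supposition holds with $e_\ell=2^{O(2^\ell)}e_{\ell-1}$. This proves the claim.

*Return to Hermite tensors.* Lemma 1 is immediate for $n=0$, so let $n\ge1$. Enlarge the probability space so that $X=n^{-1/2}\sum_{l=1}^ny_l$, where the $y_l$ are independent standard Gaussians and $z=(y_l-X/\sqrt n)_l$ is independent of $(X,U)$.

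Put $\xi=n^{-1/2}\sum_l\xi_l$. The function $\exp\sum_l(\langle y_l,\xi_l\rangle-|\xi_l|^2/2)$ is the product of $e^{\langle X,\xi\rangle-|\xi|^2/2}$ and its own conditional expectation given $z$. Comparing multilinear coefficients gives, for $S\subset[n]$,
$$\bigotimes_{l\in S}y_l=\sum_{S'\subset S}n^{-|S'|/2}\,\mathrm{He}_{|S'|}(X)\otimes\mathbb E\Big[\bigotimes_{l\in S\setminus S'}y_l\,\Big|\,z\Big],\tag{12}$$
with the Hermite tensor placed on the legs $S'$.

By Jensen's inequality, contracting a fixed tensor $T$ with the last factor in (12) gives a result of mean norm at most $|T|$. Condition on $(X,U)$ and use the hypothesis of the lemma. For $|S|\le j-2$ we get
$$\mathbb E|Q[U,y_S]|\le2^n/\exp_{c_0}(\Lambda).$$

Now put $U$ on $r$ attack legs of $Q$, and $y_1,\dots,y_n$ on $n$ Gaussian legs. Let $Z=Q[U^{\otimes r},y_1,\dots,y_n]$, and put $Z/|Z|$ (zero if $Z=0$) on the neutral leg. By the symmetry of $Q$, we have shown that $\mu(Q)\le2^n/\exp_{c_0}(\Lambda)$.

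Take $\eta=\Lambda^{-2\Lambda}/4$. For a large absolute constant $c_0$, we have $\mu(Q)\le\eta^{e_\Lambda}$, so the claim gives $\|Z\|_0\le\eta$. Since $\mathbb E|Z|^2\le1$, truncation at $\eta^{-1/2}$ gives $\mathbb E|Z|\le2\sqrt\eta=\Lambda^{-\Lambda}$. Finally, (12) shows that
$$\mathbb E[Z\mid X,U]=n^{-n/2}Q[U^{\otimes r},\mathrm{He}_n(X)].$$
Therefore $\mathbb E|Q[U^{\otimes r},\mathrm{He}_n(X)]|\le n^{n/2}\Lambda^{-\Lambda}\le1/\Lambda$. ∎

## References

1. Kamath, S., Deshpande, A., Subrahmanyam, K.V., Balasubramanian, V.N.: Universalization of any adversarial attack using very few test examples. arXiv:2005.08632 (2020)
2. Szegedy, C., et al.: Intriguing properties of neural networks. arXiv:1312.6199 (2013)
3. Goodfellow, I., Shlens, J., Szegedy, C.: Explaining and harnessing adversarial examples. ICLR (2015)
4. Moosavi-Dezfooli, S.M., Fawzi, A., Frossard, P.: DeepFool: a simple and accurate method to fool deep neural networks. CVPR (2016)
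5. Moosavi-Dezfooli, S.M., Fawzi, A., Fawzi, O., Frossard, P.: Universal adversarial perturbations. CVPR (2017)
6. Moosavi-Dezfooli, S.M., Fawzi, A., Fawzi, O., Frossard, P., Soatto, S.: Robustness of classifiers to universal perturbations: a geometric perspective. arXiv:1705.09554 (2017)
7. Khrulkov, V., Oseledets, I.: Art of singular vectors and universal adversarial perturbations. CVPR (2018)
8. Dohmatob, E., Guo, C., Goibert, M.: Origins of low-dimensional adversarial perturbations. arXiv:2203.13779 (2022)
9. Lei, H., Jalali, M., Lau, C.W., Farnia, F.: On the fragility of AI-based channel decoders under small channel perturbations. arXiv:2602.01582 (2026)
10. Fawzi, A., Fawzi, H., Fawzi, O.: Adversarial vulnerability for any classifier. NeurIPS (2018)
11. De, A., Servedio, R.: Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC (2014)
12. Kane, D.: A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. Annals of Probability 45 (2017)
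13. Jones, C.: Regularity lemma for Gaussian polynomials. arXiv:2610.16180 (2026)
14. Nualart, D., Peccati, G.: Central limit theorems for sequences of multiple stochastic integrals. Annals of Probability 33 (2005)
15. Cohen, J., Rosenfeld, E., Kolter, J.Z.: Certified adversarial robustness via randomized smoothing. ICML (2019)
16. Salman, H., et al.: Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS (2019)
17. Hassanieh, H., Indyk, P., Katabi, D., Price, E.: Nearly optimal sparse Fourier transform. STOC (2012)
18. Gowers, W.T.: Lower bounds of tower type for Szemerédi's uniformity lemma. Geometric and Functional Analysis 7 (1997)
19. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
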